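# Personalized Multi-tier Federated Learning at Any Depth with Polynomial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized multi-tier federated learning keeps a model at every node of a hierarchy and ties it to its parent by a quadratic penalty. When teams and devices are sampled, nested sampling needs a number of devices that is exponential in the depth. We show that this cost is avoidable when the data reside on the devices and each tier has one penalty parameter. For smooth strongly convex losses with condition number $2\le\kappa\le1/\varepsilon$, the minimax number of device contacts needed to compute the global model to normalized error $\varepsilon$, in the worst case over depths and penalties, is
$$\varepsilon^{-2}\exp\Big(\Theta\big(\sqrt{\log\kappa\,\log(1/\varepsilon)}\big)\Big).$$
The upper bound uses only gradients and is independent of the dimension. The lower bound holds for infinite populations in one dimension, even if devices upload their entire losses. For ridge-regularized Lipschitz convex losses with proximal access, the worst-case cost is polynomial in $1/\varepsilon$, with an exponent strictly larger than two.

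## 1 Introduction

Federated learning (FL) trains models on data that stay on the devices. In a multi-tier system, the devices reach the global server through layers of team servers. Banerjee, Dadras, Yurtsever and Bhuyan [1] proposed to personalize every layer. Their method, PerMFL, learns global, team and device models, and penalizes the squared distance from each model to its parent. The resulting objective alternates averages with Moreau envelopes.

The guarantees in [1] concern one layer of teams, with every device taking part in every round. Partial participation is studied there by experiment, and low participation slows training. With a very large population, the basic question is how many devices must be contacted at all.

A team model is a nonlinear function of the average loss of its members. Sampling the members therefore biases the team model, and averaging over teams does not remove the bias. The direct remedy is to sample about $\varepsilon^{-2}$ children at every node, which costs $\varepsilon^{-2D}$ devices at depth $D$. We show that the true cost stays polynomial at every depth.

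Our key **contributions** are as follows.

1. We give a method, BlockML, for smooth strongly convex losses. For every $\delta\in(0,1]$, it needs at most $\kappa^{O(1/\delta)}\varepsilon^{-2-\delta}$ gradient contacts, independently of the depth, dimension, population and tier penalties.
2. We prove an information-theoretic lower bound for each depth. For $2\le\kappa\le1/\varepsilon$, the two bounds determine the worst-case overhead over $\varepsilon^{-2}$ up to the constant in its exponent. An overhead of this order already occurs at depth $O(\sqrt{\log\kappa\log(1/\varepsilon)})$.
3. For ridge-regularized Lipschitz convex losses, we prove that the worst-case number of proximal contacts lies between $c\varepsilon^{-2-c}$ and $\varepsilon^{-C}$. We also give a depth-independent upper bound for smooth non-convex losses with large penalties and bounded gradient second moments.

## 2 Related Work

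**Personalized and multi-tier FL.** Dinh, Tran and Nguyen [2] used Moreau envelopes for personalization. Hanzely et al. [3] gave lower bounds and optimal methods without teams. Lyu, Hanzely and Kolar [4] and Banerjee et al. [1] treat one layer of teams. Filatrella, Thobaben and Skoglund [5] use a hierarchical sampling model to bound generalization error.

**Multistage stochastic optimization.** Our problem is a multistage stochastic program in which tiers are stages. The bounds for sample average approximation [6] and dynamic stochastic approximation [7] have an exponent that grows with the number of stages. Zhang and Jaillet [8] evaluate mirror descent only along the required scenarios. Their general convex bound is exponential in either the horizon or $\varepsilon^{-2}$, and they also give an accelerated variant for smooth objectives.

**Multilevel estimation.** We use multilevel Monte Carlo [9]. Asi et al. [10] applied it to a single Moreau envelope at a squared logarithmic cost, so we claim no novelty for our upper bound at $D=2$. Syed and Wang [11] and Şen, Hu and Kuhn [12] obtain accuracy exponents independent of depth for nested expectations. These are fixed-depth rates, and the cost in [11] still grows exponentially with depth.

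Our recursion inside a block is a multilevel Picard iteration [13]. Cutting a forward-backward system into short intervals is also classical [14]. The lower bound uses moment matching [15] and a construction in the spirit of maximal coupling [16].

**Motivation.** We know of no earlier bound for nested Moreau envelopes that is independent of depth and polynomial in both $\kappa$ and $1/\varepsilon$. We obtain one by regrouping the hierarchy into $O(\log\kappa)$ blocks, whatever its number of tiers.

## 3 BlockML

### 3.1 Team and device participation

Tier $0$ is the global server, tiers $1,\dots,D-1$ contain team servers, and tier $D$ contains devices. Each server has a probability distribution over its children, which may be infinitely many. A random device $\xi$ is obtained by descending from the root. We write $\xi_t$ for its ancestor at tier $t$, and $E_t$ for conditional expectation given $\xi_t$. Thus $E_0=\mathbb E$ and $E_D$ is the identity.

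Given penalties $\gamma_1,\dots,\gamma_D\in(0,\infty)$, the problem is
$$\min_{w_0,\dots,w_D}\ \mathbb E\Big[f_\xi(w_D)+\sum_{t=1}^D\frac{\gamma_t}{2}|w_t-w_{t-1}|^2\Big],\tag{1}$$
where $w_t\in\mathbb R^d$ is a square-integrable function of $\xi_t$. We take $f_\xi(0)=0$. The optimal global and device models are $x^*=w_0^*$ and $\theta^*=w_D^*$. The formulation in [1] is the case $D=2$, $\gamma_1=\gamma$, $\gamma_2=\lambda$.

**Assumption 1.** Every $f_\xi$ is $\mu$-strongly convex and $\kappa\mu$-smooth, and $\mathbb E|\nabla f_\xi(0)|^2\le G^2$.

A method knows $\mu,\kappa,G$ and the penalties. It may adaptively draw an independent child of any node it has reached. A draw returns only a fresh handle. A *contact* asks a drawn device for one gradient. The method has *accuracy* $\varepsilon$ if
$$\mathbb E|\hat x-x^*|^2\le\varepsilon^2G^2/\mu^2 .$$

Let $N_\gamma(\kappa,\varepsilon)$ be the least contact budget that guarantees this on all instances satisfying Assumption 1. Let $N_D(\kappa,\varepsilon)$ be its supremum over the penalties at depth $D$. Rescaling allows us to take $\mu=G=1$. The letters $c,C$ denote positive absolute constants.

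### 3.2 BlockML formulation

Put $A_\xi(\theta)=\nabla f_\xi(\theta)-\theta$ and $\nu=1/(\kappa-1)$. For $1\le t\le D$, define
$$\Gamma_t=\sum_{s\ge t}\gamma_s^{-1},\qquad \sigma_t=\frac{\Gamma_t}{1+\Gamma_t}.$$
Set $\sigma_0=1$, $\sigma_{D+1}=0$ and $p_t=\sigma_t-\sigma_{t+1}$. The $p_t$ are positive and sum to one. Lemma 1 shows that
$$\theta^*=-Ky,\qquad y=A(\theta^*),\qquad x^*=-\mathbb Ey,\qquad\text{where } K=\sum_{t=0}^Dp_tE_t.\tag{2}$$

**Blocks.** Lay the weights $p_D,\dots,p_0$, in this order, on the interval $[\nu,\nu+1]$. Cut it at points $\nu=a_0<\dots<a_B=\nu+1$. Block $m$ is $[a_{m-1},a_m]$. It may contain many tiers or only part of one.

Let $Q_m$ be the average of the $E_t$, weighted by their overlaps with block $m$. Let $t_m$ be the smallest tier present in the block, and put $t_0=D$. Then $Q_m$ involves only tiers $t_m\le t\le t_{m-1}$. The relative widths $\eta_m=a_m/a_{m-1}-1$ satisfy
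$$\prod_m(1+\eta_m)=\kappa .\tag{3}$$
Fix $\delta\in(0,1]$. Each block is treated either as a *whole tier* or as a *thin block*. The latter requires $\eta_m\le c_1\delta$, for a small absolute constant $c_1$. The last block is always the whole of tier $0$.

**Device-level updates.** A point passes down through the blocks, and each block corrects it once.

> **Algorithm 1:** $\mathrm{Model}_m(\xi,z,\varepsilon)$
>
> 1. If $m=0$, contact $\xi$ and return $z$ and $A_\xi(z)$.
> 2. Compute $\hat q=\mathrm{Mean}_m(\xi,z,\varepsilon/(2\eta_m))$ and set $\hat z=z-\eta_m\hat q$.
> 3. Obtain $\hat\theta$ and $A_\xi(\hat\theta)$ from $\mathrm{Model}_{m-1}(\xi,\hat z,\varepsilon/3)$.
> 4. Return them, together with the *report* $\hat u=\hat z-\hat\theta+\nu A_\xi(\hat\theta)$.

**Team-level updates.** Suppose that estimates $\hat u_j(\xi')$ of accuracy $2^{-j}$ can be computed, and put $\hat u_0=0$. Their *multilevel average* at accuracy $\omega$ is
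$$\sum_{j=1}^J\Big(\text{average of }n_j\text{ copies of }\hat u_j(\xi')-\hat u_{j-1}(\xi')\Big),\qquad J=\lceil\log_2(2/\omega)\rceil.\tag{4}$$
Each copy independently draws a tier $t$ with the weights of $Q_m$, and then a fresh device $\xi'$ below $\xi_t$. If $t=D$, then $\xi'=\xi$. The sample sizes $n_j$ are given in Lemma 3.

The routine $\mathrm{Mean}_m(\xi,z,\omega)$ returns zero if $\omega\ge1$. Otherwise it proceeds as follows.

- In a thin block, it applies (4) to the reports of $\mathrm{Model}_m(\xi',z,2^{-j})$.
- In a whole tier, it starts from $\hat q=0$ and iterates
$$\hat q\leftarrow(1-h)\hat q+h\,\hat g(z-\eta_m\hat q),\qquad h=1/(1+\eta_m).\tag{5}$$
Here $\hat g(x)$ applies (4) to $x-\hat\theta+\nu A_{\xi'}(\hat\theta)$, with $\hat\theta$ from $\mathrm{Model}_{m-1}(\xi',x,2^{-j})$. Stage $i=1,\dots,\lceil\log_2(1/\omega)\rceil$ makes $\lceil4/h\rceil$ steps, each with an average of accuracy $h2^{-i}/8$.

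**Server-level updates.** The server runs $\mathrm{Mean}_B$ with $z=0$ and $\omega=\varepsilon/(2\sqrt\kappa)$. It outputs $\hat x=-\hat q/a_{B-1}$.

### 3.3 Convergence guarantees

In this section $\kappa\ge2$ and $0<\varepsilon\le1/6$. Put $\Lambda=\log\kappa$, $\ell=\log(1/\varepsilon)$ and
$$\Phi_D(b)=\max_{r\in\{0,\dots,D-1\}}\Big(b\,\frac{\ell}{r}\min\Big\{1,\frac{\Lambda}{r}\Big\}\Big)^{2r},$$
where the term $r=0$ equals one.

**Theorem 1 (Strongly convex).** *Under Assumption 1, for every depth, dimension and choice of penalties, BlockML with suitable blocks attains accuracy $\varepsilon$ within either of the following numbers of contacts:*
$$\kappa^{C/\delta}\varepsilon^{-2-2\delta}\quad\text{for any }\delta\in(0,1],\qquad\text{or}\qquad \kappa^C\varepsilon^{-2}\Phi_D(C).$$
*The global server takes part in $O(\kappa\log(\kappa/\varepsilon))$ rounds. The same bounds hold for computing the model $\theta^*(\xi)$ of one random device to the same mean-square accuracy.*

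*Proof sketch.* Device models depend nonexpansively on the point entering a block. The multilevel average costs a factor $\delta^{-2}$, which a thin block offsets by a factor $\eta_m^2$. Each thin block therefore multiplies the cost by a constant. By (3), there are only $O(\Lambda/\delta)$ of them. The proof is in Appendix B.

**Theorem 2 (Lower bound).** *For every $D$,*
$$N_D(\kappa,\varepsilon)\ge c\,\varepsilon^{-2}\Phi_D(c).$$
*The hard instances have $d=1$ and infinite populations. The bound holds even if a contact reveals the entire loss of the device.*

*Proof sketch.* Each team carries information about its parent in the decimal digits of a hidden parameter. The first two moments of each digit carry none of this information, so it is expensive to extract. We build convex losses for which every digit nevertheless contributes equally to the global model. The proof is in Appendix C.

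**Corollary 1.** *(a) If $2\le\kappa\le1/\varepsilon$, then*
$$c\,\varepsilon^{-2}e^{c\sqrt{\Lambda\ell}}\le\sup_DN_D(\kappa,\varepsilon)\le\varepsilon^{-2}e^{C\sqrt{\Lambda\ell}}.$$
*The lower bound already holds at a depth $O(\sqrt{\Lambda\ell})$.*

*(b) For fixed $\kappa$, $D$ and penalties, $N_\gamma(\kappa,\varepsilon)=\Theta(\varepsilon^{-2}\ell^{2(D-1)})$ as $\varepsilon\to0$, with constants depending on the fixed parameters.*

The polynomial dependence on $\kappa$ allows us to remove smoothness.

**Theorem 3 (Non-smooth).** *Replace Assumption 1 by the condition that $f_\xi-\frac\mu2|\cdot|^2$ is convex and $G_\xi$-Lipschitz, with $\mathbb EG_\xi^2\le G^2$. Let a contact return a proximal point of this function. The minimax number of contacts for accuracy $\varepsilon$, in the worst case over depths and penalties, lies between $c\varepsilon^{-2-c}$ and $\varepsilon^{-C}$.*

Let $\phi(x)$ be the minimum in (1) with $w_0=x$ fixed. For $D=2$, the penalty condition below follows from the condition $\gamma>2\lambda>4L$ of [1].

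**Theorem 4 (Non-convex).** *Suppose that every $f_\xi$ is $L$-smooth, $L\Gamma_1\le3/4$, $\sup_x\mathbb E|\nabla f_\xi(x)|^2\le G^2$ and $\phi(0)-\inf\phi\le\Delta$. At any depth, a point with $\mathbb E|\nabla\phi(\hat x)|^2\le\varepsilon^2G^2$ can be found with at most*
$$\big(1+L\Delta/(\varepsilon G)^2\big)\,\varepsilon^{-2}e^{C\sqrt\ell}$$
*gradient contacts.*

Theorems 3 and 4 are proved in Appendix D.

**Remark 1.** Theorem 1 controls heterogeneity only through the gradients at the origin. It needs no similarity between teams and no continuity of Hessians.

## 4 Conclusions

With quadratic penalties, personalizing every tier does not require participation exponential in the depth. For fixed $\kappa$, depth adds a worst-case overhead that is smaller than every power of $1/\varepsilon$ and larger than every power of its logarithm. For regularized Lipschitz losses it changes the exponent, but the cost remains polynomial.

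Our constants are large, and BlockML is a complexity result that we have not tested in practice. The upper bounds use one penalty per tier and data located on devices. We do not determine the exact exponent in Theorem 3, and we do not claim that Theorem 4 is optimal.

## References

[1] S. Banerjee, A. Dadras, A. Yurtsever, M. Bhuyan. Personalized multi-tier federated learning. arXiv:2407.14251, 2024.

[2] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[3] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.

[4] B. Lyu, F. Hanzely, M. Kolar. Personalized federated learning with multiple known clusters. arXiv:2204.13619, 2022.

[5] D. Filatrella, R. Thobaben, M. Skoglund. A hierarchical sampling framework for bounding the generalization error of federated learning. arXiv:2605.03499, 2026.

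[6] A. Shapiro, A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

[7] G. Lan, Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. *Math. Program.*, 2021.

[8] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[10] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[11] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

[12] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

[13] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A*, 2020.

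[14] F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.*, 2002.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[16] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1975.

## A Preliminaries and Supporting Lemmas

For a node $v$, let $\|Y\|_v^2$ be the mean of $|Y|^2$ over a random device below $v$ and over the randomness of the method. We omit $v$ at the root. Conditional statements hold for almost every $v$.

For $t$ at least the tier of $v$, the $E_t$ are nested orthogonal projections on the corresponding $L^2$ space. The gradient $A$ of a convex $(1/\nu)$-smooth function is cocoercive:
$$\langle A(x)-A(x'),x-x'\rangle\ge\nu|A(x)-A(x')|^2 .$$
In particular, $I-\nu A$ is nonexpansive.

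**Lemma 1.** *Under Assumption 1 with $\mu=1$, the solution of (1) satisfies (2).*

*Proof.* The objective is continuous and strongly convex on a Hilbert space, so it has a unique minimizer. Put $g=\nabla f_\xi(\theta^*)=y+\theta^*$. The optimality conditions, taken from $t=D$ backwards, give
$$\gamma_t(w_t-w_{t-1})=-E_tg,\qquad \mathbb Eg=0.$$
Thus $\theta^*=x^*-\sum_tE_tg/\gamma_t$, and $x^*=\mathbb E\theta^*=-\mathbb Ey$.

For $\Pi_t=E_t-E_{t-1}$, we get $\Pi_t\theta^*=-\Gamma_t\Pi_t(y+\theta^*)$. Hence $\Pi_t\theta^*=-\sigma_t\Pi_ty=-\Pi_tKy$. Adding these components to the mean proves (2). ∎

**Lemma 2 (Stability).** *Fix a node $v$. Let $K'$ be a nonnegative combination of the $E_t$, with $t$ at least the tier of $v$, of total weight $\sigma$. For each $z\in\mathbb R^d$, the equation $\theta=z-K'A(\theta)$ has a unique solution $\theta(z)$ below $v$. Define*
$$y(z)=A(\theta(z)),\qquad u(z)=(K'+\nu)y(z)=z-\theta(z)+\nu y(z),\qquad g(z)=\mathbb E[u(z)\mid v].$$
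*The maps $z\mapsto\theta(z)$ and $z\mapsto u(z)$ are nonexpansive into $L^2$, and $I-g$ is nonexpansive. Moreover,*
$$\|y(0)\|_v\le2\sqrt{1+\sigma/\nu}\,\|A(0)\|_v .$$

*Proof.* Let $\tilde f_\xi$ be a potential of $A_\xi$. If $b$ minimizes $\frac12\|b\|_v^2+\mathbb E[\tilde f_\xi(z-K'^{1/2}b)\mid v]$, then $z-K'^{1/2}b$ is a solution.

Denote differences between two solutions by dots, and put $\rho=\langle\dot z,\mathbb E[\dot y\mid v]\rangle$. Cocoercivity gives $\langle\dot y,(K'+\nu)\dot y\rangle_v\le\rho$. Since $0\preceq K'\preceq\sigma I$,
$$|\dot g|^2\le\|\dot u\|_v^2\le(\sigma+\nu)\rho=\langle\dot z,\dot g\rangle,$$
$$\|\dot\theta\|_v^2=|\dot z|^2-2\sigma\rho+\|K'\dot y\|_v^2\le|\dot z|^2-\sigma\rho\le|\dot z|^2.$$
These inequalities give uniqueness and all three nonexpansiveness claims.

For $z=0$, cocoercivity and completion of the square give
$$\nu\|y-A(0)\|_v^2\le-\langle y-A(0),K'y\rangle_v\le\tfrac14\sigma\|A(0)\|_v^2 .$$
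The last claim follows. ∎

## B Convergence of BlockML (strongly convex case)

Put $\alpha=2+2\delta\le4$ and $K_m=\sum_{i\le m}(a_i-a_{i-1})Q_i$. Let $\theta_m(\xi,z)$ and $u_m(\xi,z)$ be the fields of Lemma 2 for $K_m$ below $\xi_{t_m}$. By uniqueness, a higher ancestor gives the same fields. We prove the following statement by induction on $m$.

> $(S_m)$ For every node $v$ at tier $t_m$, every $z$ and every $\varepsilon\in(0,1]$, $\mathrm{Model}_m$ uses at most $W_m\varepsilon^{-\alpha}$ contacts and satisfies $\|\hat\theta-\theta_m(\cdot,z)\|_v\le\varepsilon\|u_m(\cdot,z)\|_v$.

Statement $(S_0)$ holds with $W_0=1$.

### B.1 Multilevel averages

**Lemma 3.** *Let $v$ be at tier $t_m$. Suppose that $\|u\|_v\le U$ and $\|\hat u_j-u\|_v\le2^{-j}U$ for $j\le J$. For $\omega<1$ and suitable $n_j$, the average (4) estimates $Q_mu$ with error at most $\omega U$. Its cost is at most*

1. *$C_1\delta^{-2}W\omega^{-\alpha}$, if $\hat u_j$ costs at most $W2^{\alpha j}$;*
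2. *$C_1W\omega^{-2}$, if $\hat u_j$ costs at most $W2^j$.*

*Proof.* Given $\xi$, the copies are independent and their means telescope. Since $Q_m$ is a contraction, the bias has norm at most $2^{-J}U$. Each $\xi'$ is marginally a random device below $v$, so a difference at level $j$ has second moment at most $9\cdot4^{-j}U^2$. The squared error is therefore at most
$$U^2\Big(4^{-J}+9\sum_j4^{-j}/n_j\Big).$$

In case 1, take $n_j=\lceil(6/\delta)2^{(2+\delta)(J-j)}\rceil$ and use $\sum_{i\ge0}2^{-\delta i}\le2/\delta$. The squared error is at most $4^{1-J}U^2\le\omega^2U^2$. The cost is at most $48\delta^{-2}W2^{\alpha J}$.

In case 2, take $n_j=\lceil8\cdot4^J2^{-3j/2}\rceil$. The same error bound holds, and the cost is at most $78W4^J$. In both cases $2^J<4/\omega$. ∎

### B.2 Device-level convergence

Fix $v$ at tier $t_m$ and an input $z$. Write $\eta=\eta_m$ and
$$y=A(\theta_m(\cdot,z)),\qquad u=(K_{m-1}+\nu)y,\qquad q=Q_mu,\qquad U=\|u\|_v.$$
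Since $E_tE_s=E_t$ for $t\le s$, we have $q=a_{m-1}Q_my$. This field depends only on $\xi_{t_{m-1}}$, and $\theta_m=(z-\eta q)-K_{m-1}y$. Uniqueness gives
$$\theta_m(\xi,z)=\theta_{m-1}(\xi,z-\eta q),\qquad u(\xi)=u_{m-1}(\xi,z-\eta q).\tag{6}$$
Also $u_m=(I+\eta Q_m)u$ and $0\preceq Q_m\preceq I$. Hence
$$\|q\|_v\le U\le\|u_m\|_v.\tag{7}$$

**Lemma 4.** *Assume $(S_{m-1})$. If $\|\hat q-q\|_v\le\varepsilon U/(2\eta)$ in Algorithm 1, then $\|\hat\theta-\theta_m\|_v\le\varepsilon U$ and $\|\hat u-u\|_v\le\varepsilon U$.*

*Proof.* The routine $\mathrm{Mean}_m$ uses $\xi$ only through $\xi_{t_{m-1}}$. Condition on this node and on the randomness of the routine. Then $\hat z$ is constant, and $\xi$ is still a random device below the node. We may therefore apply Lemma 2 and $(S_{m-1})$ conditionally, and then average.

By (6), the fields $\theta_{m-1}(\cdot,\hat z)$ and $u_{m-1}(\cdot,\hat z)$ are within $\varepsilon U/2$ of $\theta_m$ and $u$, respectively. Moreover,
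$$\|\hat\theta-\theta_{m-1}(\cdot,\hat z)\|_v\le\tfrac\varepsilon3\big(U+\tfrac12\varepsilon U\big)\le\tfrac12\varepsilon U .$$
The same bound holds for $\hat u-u_{m-1}(\cdot,\hat z)$, because $I-\nu A$ is nonexpansive. The triangle inequality finishes the proof. ∎

### B.3 Team-level convergence

Choose $c_1\le1/16$ with $4C_1c_1^2\le1/2$.

**Lemma 5 (Thin block).** *If block $m$ is thin, then $(S_{m-1})$ implies $(S_m)$ with $W_m=162W_{m-1}$.*

*Proof.* We prove the cost bound and both conclusions of Lemma 4 by induction on $\lfloor\log_2(1/\varepsilon)\rfloor$. Put $\omega=\varepsilon/(2\eta)$. If $\omega\ge1$, then $\hat q=0$ is accurate enough by (7), and it costs nothing.

Otherwise, every recursive call to $\mathrm{Model}_m$ has accuracy $2^{-j}>\omega/4\ge2\varepsilon$. The induction hypothesis and Lemma 3 give $\|\hat q-q\|_v\le\omega U$, so Lemma 4 applies. The cost is at most
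$$C_1\delta^{-2}W_m(2\eta/\varepsilon)^\alpha+W_{m-1}(3/\varepsilon)^\alpha\le\big(\tfrac12W_m+81W_{m-1}\big)\varepsilon^{-\alpha}=W_m\varepsilon^{-\alpha}.$$
Inequality (7) now gives $(S_m)$. ∎

**Lemma 6 (Whole tier).** *Let block $m$ be a whole tier, and assume $(S_{m-1})$. Then $\mathrm{Mean}_m$ has error at most $\omega U$ and cost at most*
$$C(1+\eta)^5\delta^{-2}W_{m-1}\omega^{-\alpha}.$$
*With $\lambda_m=\log(1+\eta)$, statement $(S_m)$ holds with*
$$W_m=C(1+\eta)^9(1+\lambda_m/\delta)^2W_{m-1}.$$

*Proof.* Put $g(x)=\mathbb E[u_{m-1}(\xi,x)\mid v]$. By (6), the vector $q$ satisfies $q=g(z-\eta q)$. The exact version of (5) is
$$\hat q\mapsto h\big[z-(I-g)(z-\eta\hat q)\big].$$
It fixes $q$ and, by Lemma 2, contracts by the factor $h\eta=1-h$.

Let $R$ be the current root mean-square error. By Lemmas 2 and 3, an average of accuracy $\omega'$ has conditional error at most $\omega'(U+\eta|\hat q-q|)$. In stage $i$ we have $\omega'=h2^{-i}/8$, so
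$$R^+\le(1-h)R+h\omega'(U+\eta R)\le(1-h/2)R+h2^{-i}U/8.$$
Initially $R\le U$. If stage $i$ starts with $R\le2^{1-i}U$, it ends with $R\le(2e^{-2}+\frac14)2^{-i}U\le2^{-i}U$. This proves the error bound.

Each stage computes at most $5(1+\eta)$ averages. Summing their costs geometrically gives the stated cost. Finally, apply Lemma 4 with $\omega=\varepsilon/(2\eta)$, and use $\eta^\alpha\le\lambda_m^2(1+\eta)^4$. ∎

### B.4 How to choose the blocks: proof of Theorem 1

In the last block, $q=a_{B-1}\mathbb Ey$. Lemma 2 gives $U\le a_{B-1}\|y\|\le2\sqrt\kappa\,a_{B-1}$. Lemma 6 therefore shows that $\hat x$ has accuracy $\varepsilon$.

The server acts only in this block. Each step of (5) takes one round, and there are $O(\kappa\log(\kappa/\varepsilon))$ steps.

**Thin blocks.** Cut tiers $D,\dots,1$ into blocks with $\eta_m=c_1\delta$, allowing the last of them to be narrower. By (3), there are at most $1+2\Lambda/(c_1\delta)$. Lemmas 5 and 6 bound the cost by
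$$\kappa^{C/\delta}\varepsilon^{-2-2\delta}.\tag{8}$$
The choice $\delta=\min\{1,\sqrt{\Lambda/\ell}\}$ gives
$$\kappa^C\varepsilon^{-2}e^{C\sqrt{\Lambda\ell}}.\tag{9}$$

**Whole tiers.** Alternatively, use one block per tier. In the device tier, $g(x)=\nu A_\xi(x)$ is obtained exactly with one contact, so we use it in place of $\hat g$. Then $\mathrm{Model}_1$ costs at most $C(1+\eta_1)^2/\varepsilon$.

For the next tier, case 2 of Lemma 3 removes the factor $\delta^{-2}$ from Lemma 6. If $D=1$, this gives the cost $\kappa^C\varepsilon^{-2}$. If $r=D-1\ge1$, the cost is at most
$$C^r\kappa^C\varepsilon^{-2}e^{2\delta\ell}\Big(\delta^{-1}\prod_{m=3}^{D}(1+\lambda_m/\delta)\Big)^2 .$$

Suppose that $r\le\sqrt{\Lambda\ell}$, and take $\delta=\min\{1,r/\ell\}$. Then
$$\delta^{-1}\le1+\ell/r,\qquad 1+\lambda_m/\delta\le e^{\lambda_m}(1+\lambda_m\ell/r).$$
The bracket has $r$ factors, and $1+\sum_m\lambda_m\le3\Lambda$. By the arithmetic-geometric mean inequality, it is at most $\kappa(4\Lambda\ell/r^2)^r$. The cost is thus at most
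$$\kappa^C\varepsilon^{-2}(C\Lambda\ell/r^2)^{2r}.\tag{10}$$

If $D-1>\sqrt{\Lambda\ell}$, then (9) gives (10) with $r=\lfloor\sqrt{\Lambda\ell}\rfloor$, reading the last factor as one when $r=0$. In either case, the inequality $(\Lambda/r)^r\le\kappa\min\{1,\Lambda/r\}^r$ bounds (10) by $\kappa^C\varepsilon^{-2}\Phi_D(C)$.

**Device models.** Since $\|u_B\|\le(1+\nu)\|y\|\le4\sqrt\kappa$, it suffices to call $\mathrm{Model}_B(\xi,0,\varepsilon/(4\sqrt\kappa))$. By Lemma 6, this changes the cost bounds by at most a factor $\kappa^C$. ∎

**Remark 2.** The proof of (8) and (9) uses only that each $A_\xi$ is the gradient of a convex $(1/\nu)$-smooth function and that the $p_t$ are nonnegative. For any total weight $\sigma$, it estimates $\mathbb Ey$ with error $\varepsilon\|A(0)\|$, with $\kappa$ replaced by $\max\{2,1+\sigma/\nu\}$. If $p_0=0$, take $\eta_B=0$ and $Q_B=E_0$.

## C Lower Bound

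In this appendix $\mu=1$ and $\kappa>1$. Put
$$\tau_t=\sigma_t+\nu,\qquad s_t=p_t/\tau_t,\qquad\text{so that }\tau_{t+1}=(1-s_t)\tau_t .$$

**Proposition 1.** *Let $r=D-1\ge1$. Let $n\ge2$ be an integer such that $1/n\le s_t\le1-1/n$ for $0\le t\le r$. If $\varepsilon\le10^{-4nD}$, then*
$$N_\gamma(\kappa,\varepsilon)\ge c\,\varepsilon^{-2}\prod_{t=1}^r(c\,n s_t)^2,$$
*even for $d=1$ and with contacts that reveal entire losses.*

### C.1 Team formation

Put $\rho=10^{-3n}$. Every server has a hidden parameter in $[-\rho,\rho]$. The root has parameter $\beta_0\in\{-\bar\beta,\bar\beta\}$, where $0<\bar\beta\le\rho$ is chosen later.

Suppose a server at a tier less than $r$ has parameter $\beta$. Generate a child as follows, independently for $k=1,\dots,n$.

- Let $S_k$ be the sign of a sum of $100^k$ independent $\mathcal N(\beta,1)$ variables.
- Let $\chi_k=3S_k$ with probability $1/4$, and $\chi_k=-S_k$ otherwise.

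The parameter of the child is $\beta'=\rho\sum_k10^{-k}\chi_k$. Given either value of $S_k$, the digit $\chi_k$ has mean $0$ and second moment $3$. The digit also determines $S_k$.

If two digit strings first differ at $k$, their parameters differ by at least $\frac43\rho10^{-k}$. Hence
$$\psi(\beta')=\rho\sum_k10^{-k}S_k$$
is well defined and $2$-Lipschitz on the set of possible child parameters. Direct calculation gives
$$\mathbb E[\beta'\mid\beta]=0,\qquad \mathbb E[\psi(\beta')\mid\beta]=\rho n\sqrt{2/\pi}\;\mathcal E(\beta),$$
where
$$\mathcal E(\beta)=\int_0^\beta\frac1n\sum_{k=1}^ne^{-100^kx^2/2}\,dx .$$
On $[-\rho,\rho]$ we have $1-1/(100n)\le\mathcal E'\le1$.

Finally, a device below a tier-$r$ server with parameter $\beta_r$ receives a value $X\sim\mathcal N(\beta_r,1)$.

### C.2 Device losses

Set $M_r=1$ and $m_r(\beta)=\beta$. For $t<r$, set
$$M_t=\tfrac1{16}\sqrt{2/\pi}\;n\rho\,s_{t+1}M_{t+1},\qquad m_t=M_t\mathcal E.$$
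For $0\le t\le r$, define
$$\Psi_t(\beta)=M_t\big[(1-s_t/2)\beta+s_t\psi(\beta)/16\big],$$
with $\psi$ replaced by zero when $t=0$. Along the path to a random device,
$$\mathbb E[\Psi_t(\beta_t)\mid\beta_{t-1}]=m_{t-1}(\beta_{t-1}).\tag{11}$$

**Lemma 7.** *There are losses $f_X$, the same for both values of $\beta_0$, that satisfy Assumption 1 with $G=3$ and give $x^*=-\Psi_0(\beta_0)$. Moreover, $f_X-\frac12|\cdot|^2$ is $(|X|+1)$-Lipschitz.*

*Proof.* Define
$$U_t=m_t-\Psi_t,\qquad V_t=\tau_t\Psi_t-\tau_{t+1}m_t=\tau_t(s_tm_t-U_t).$$
The divided differences of $m_t$ lie in $M_t[1-s_t/100,\,1]$. Those of $\Psi_t$ lie in $M_t[1-5s_t/8,\,1-3s_t/8]$. Thus those of $U_t$ and $V_t/\tau_t$ lie in $s_tM_t[\frac13,\frac23]$.

For each of the finitely many parameter sequences $\boldsymbol\beta=(\beta_0,\dots,\beta_r)$, including both values of $\beta_0$, put
$$U=\sum_tU_t(\beta_t),\qquad V=\sum_tV_t(\beta_t).$$
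We claim that both are strictly increasing in the lexicographic order with $\beta_r$ most significant.

Let $t$ be the largest index at which two sequences differ. The case $t=0$ is immediate. If $t\ge1$, the change in $V_t$ is at least $\tau_tM_t\rho10^{-n}/(3n)$. For $j<r$,
$$\frac{\tau_jM_j}{\tau_{j+1}M_{j+1}}\le\frac{n^2\rho}{20}\le\frac12 .$$
The terms with $j<t$ therefore change by at most $\tau_tM_tn^2\rho^2/5$ in total. This is smaller, since $3n^3/5<10^{2n}$. The same calculation without the factors $\tau_j$ applies to $U$.

Put $w(\boldsymbol\beta)=-V-\tau_DU$ and $H(w(\boldsymbol\beta))=-U$. By the claim, the slopes between these points lie in $[0,1/\tau_D]$. Extend $H$ by linear interpolation, and by constants outside their range. Since $|U_t|\le\rho M_t$, we have $|H|\le1$.

Define $A_X$ by
$$A_X\big(w-p_D(X+H(w))\big)=X+H(w),\qquad w\in\mathbb R.$$
The argument on the left has slopes in $[1-s_D,1]$. So $A_X$ is defined on all of $\mathbb R$, and its slopes lie between $0$ and $1/(\tau_D-p_D)=\kappa-1$. Also $|A_X|\le|X|+1$. Thus
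$$f_X(\theta)=\tfrac12\theta^2+\int_0^\theta A_X$$
has the stated regularity.

It remains to find the solution. Put $y=X-U$ and $\theta=w(\boldsymbol\beta)-p_Dy$, so that $A_X(\theta)=y$. By (11),
$$y=\Psi_0+\sum_{t=1}^r(\Psi_t-m_{t-1})+(X-m_r)$$
is the decomposition of $y$ into its mean $I_0$ and martingale increments $I_1,\dots,I_D$. Hence
$$\sum_{t=0}^rp_tE_ty=\sum_{t=0}^r(\tau_t-\tau_D)I_t=(V+\tau_Dm_r)-\tau_D(m_r-U)=-w(\boldsymbol\beta).$$
Therefore $\theta=-Ky$. Lemmas 1 and 2 give $\theta=\theta^*$ and $x^*=-\mathbb Ey=-\Psi_0(\beta_0)$. ∎

### C.3 Information lost in one tier

Give each server with parameter $\beta$ a *stream* of independent $\mathcal N(\beta,1)$ entries. A first contact with a device reveals at most one entry of its parent's stream. Further contacts with that device reveal nothing more.

**Lemma 8.** *Let $1\le t\le r$. A procedure that reads an expected number $N$ of entries from tier-$t$ streams can be simulated exactly by reading an expected number at most $C_2\rho^2N$ of entries from tier-$(t-1)$ streams. The simulator does not know the parameters.*

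*Proof.* For each child, we generate the sign $S_k$ only when it is needed, using $100^k$ fresh entries of the parent's stream. Given the parents' parameters, the signs have the same joint law as if they had been drawn in advance.

*The simulator.* Let $F_S(x)$ be the density of a prefix $x=(x_1,\dots,x_i)$ of the child's stream, given the signs $S$. Define
$$F^k(x)=\min\{F_{S'}(x):S'_j=S_j\text{ for }j\le k\},\qquad \bar F^k(x)=\int F^k(x,x')\,dx',$$
and put $F^{-1}=\bar F^{-1}=0$. Both functions are nondecreasing in $k$ and depend only on $S_1,\dots,S_k$. Moreover, $\bar F^k\le F^k$ and $\bar F^n=F^n=F_S$.

The simulator keeps a state $(x,k)$ in which only $S_1,\dots,S_k$ have been generated. Given $S$, the state after $i$ entries will have density $F^k(x)-F^{k-1}(x)$. It starts with the empty prefix and $k=0$. To produce an entry, it does the following.

1. Draw $\Upsilon$ uniformly from $(F^{k-1}(x),F^k(x)]$.
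2. Find the least $k'$ with $\Upsilon\le\bar F^{k'}(x)$, generating signs as needed. Necessarily $k\le k'\le n$.
3. Draw $x'$ with density proportional to $F^{k'}(x,\cdot)-F^{k'-1}(x,\cdot)$.

After step 1, the pair $(x,\Upsilon)$ has density one on $\{0<\Upsilon\le F_S(x)\}$. So $(x,k')$ has density $\bar F^{k'}-\bar F^{k'-1}$, and step 3 restores the invariant. Summing over $k$ shows that the stream has the correct law.

*The probability of needing a sign.* Condition on the parents' parameters, on $S$, on the other children's streams and on the procedure's own randomness. The number $T$ of entries read from this child is then a stopping time of its stream. Integrating the invariant over the events $\{T=i\}$ gives
$$\mathbb P(S_{k+1}\text{ is generated})=\sum_i\int_{\{T=i\}}(F_S-F^k).\tag{12}$$

Write the child's parameter as $\beta'=\beta^\circ+\zeta$, where $\beta^\circ$ contains the first $k$ digits. Then $|\zeta|\le\omega_k:=\rho10^{-k}$. The Gaussian likelihood ratio of $\beta'$ to $\beta^\circ$ is
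$$\mathcal L(\zeta)=\exp(\zeta Y-i\zeta^2/2),\qquad Y=\sum_{j\le i}(x_j-\beta^\circ).$$
Put $Z^\circ=|Y|+\sqrt i$. If $\omega_kZ^\circ\le1$, then for $|\zeta|\le\omega_k$ we have $e^{-1}\le\mathcal L\le e$ and
$$|\mathcal L'''|=\mathcal L\,\big|(Y-i\zeta)^3-3i(Y-i\zeta)\big|\le4e(Z^\circ)^3 .$$

The first two moments of $\zeta$ do not depend on the signs. Taylor's theorem, with $4e^2/3<10$, therefore gives
$$\mathbb E[\mathcal L(\zeta)\mid S']\ge\big(1-\min\{1,10(\omega_kZ^\circ)^3\}\big)\,\mathbb E[\mathcal L(\zeta)\mid S],$$
where $x$ and $\beta^\circ$ are held fixed. This also holds trivially when $\omega_kZ^\circ>1$.

Multiply by the Gaussian density at $\beta^\circ$, average over the first $k$ digits, and minimize over $S'$. It follows that (12) is at most $\mathbb E\min\{1,10(\omega_kZ^\circ)^3\}$. Here $Z^\circ$ is evaluated at time $T$, under the true joint law of digits and stream.

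Put $Z=|\sum_{j\le T}(x_j-\beta')|+\sqrt T$. If $\omega_kZ\le1$, then $Z^\circ\le2Z$. Thus (12) is at most $80\,\mathbb E\min\{1,(\omega_kZ)^3\}$.

*The cost.* Generating $S_{k+1}$ takes $100\rho^2/\omega_k^2$ entries. The expected cost for this child is at most
$$8000\rho^2\,\mathbb E\sum_k\min\{\omega_k^{-2},\,\omega_kZ^3\}\le C\rho^2\,\mathbb EZ^2,$$
because the sum is geometric on each side of $\omega_kZ=1$. Wald's identity, given the digits, says that $\mathbb E\big(\sum_{j\le T}(x_j-\beta')\big)^2=\mathbb ET$. So $\mathbb EZ^2\le4\mathbb ET$. Summing over children proves the lemma. ∎

### C.4 Combining Lemmas 7 and 8

**Proof of Proposition 1.** Choose $\bar\beta=18\varepsilon/M_0$. Since $M_0\ge(\rho/21)^r$ and $\varepsilon\le(\rho/21)^{r+1}$, we have $\bar\beta\le\rho$.

By Lemma 7, the two possible values of $x^*$ have opposite signs and magnitude at least $9\varepsilon$. A method with root mean-square error $G\varepsilon=3\varepsilon$ therefore identifies the sign of $\beta_0$ with probability at least $8/9$.

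Suppose it makes at most $N$ contacts. Applying Lemma 8 $r$ times gives a test that reads, in expectation, at most $(C_2\rho^2)^rN$ entries of the root's stream. Each entry contributes $2\bar\beta^2$ to the Kullback–Leibler divergence between the two transcripts. By data processing, that divergence is at least $\frac79\log8>1$. Hence
$$N\ge\frac{M_0^2}{648\,\varepsilon^2(C_2\rho^2)^r}.$$
The powers of $\rho$ cancel when we substitute $M_0$, which proves the proposition. ∎

**Proof of Theorem 2.** For the term $r=0$, give the devices independent losses $\theta^2/2+X\theta$, with $X\sim\mathcal N(\pm6\varepsilon,1)$. We may take $G=2$, and $x^*=-\mathbb EX$. The same testing argument gives $N_D\ge1/(72\varepsilon^2)$.

Now fix $1\le r\le D-1$ and put
$$s=\min\Big\{\frac12,\frac{\Lambda}{2(r+2)}\Big\},\qquad \kappa'=(1-s)^{-(r+2)}\le\kappa,\qquad n=\Big\lfloor\frac{\ell}{20r}\Big\rfloor .$$
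Use depth $r+1$ and condition number $\kappa'$, so that $\nu=1/(\kappa'-1)$. Set $\tau_t=\nu(1-s)^{-(r+2-t)}$. Then $\tau_0=1+\nu$ and $\tau_{r+2}=\nu$, so these values define positive finite penalties with every $s_t=s$. Also $\varepsilon\le10^{-4n(r+1)}$.

To reach depth $D$, replace each device by a non-branching chain and divide its inverse penalty among the links. This changes neither $x^*$ nor the information available.

Put $b=(\ell/r)\min\{1,\Lambda/r\}$. If $ns\ge1$, then Proposition 1 applies and $ns\ge b/240$. This gives $N_D\ge c\varepsilon^{-2}(cb)^{2r}$. If $ns<1$, then $b<180$, and the same bound follows from the case $r=0$ for small enough $c$. ∎

**Proof of Corollary 1.** In (a), we have $\Lambda\le\sqrt{\Lambda\ell}\le\ell$, so (9) gives the upper bound. For the lower bound, take $r=\lfloor c'\sqrt{\Lambda\ell}\rfloor$ and $D=r+1$ in Theorem 2. If $c'$ is small enough, the corresponding term of $\Phi_D(c)$ is at least $e^{2r}$.

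In (b), the upper bound is Theorem 1. For $D\ge2$, the lower bound is Proposition 1 with $n=\lfloor\ell/(10D)\rfloor$, whose hypotheses hold for small $\varepsilon$. For $D=1$, use the instance for $r=0$ above. ∎

## D Convergence of BlockML (non-smooth and non-convex cases)

**Proof of Theorem 3.** Normalize $\mu=G=1$ and put $\tilde f_\xi=f_\xi-\frac12|\cdot|^2$. The proof of Lemma 1, with subgradients, gives $\theta^*=-Ky$ and $x^*=-\mathbb Ey$. Here $y\in\partial\tilde f(\theta^*)$, so $\|y\|\le1$.

Take $\nu=\varepsilon^2$ and $A=(I-\mathrm{prox}_{\nu\tilde f})/\nu$. This is the gradient of a convex $(1/\nu)$-smooth function, and $\|A(0)\|\le1$. The solution of $y'=A(-Ky')$ satisfies $y'\in\partial\tilde f(-Ky'-\nu y')$. Monotonicity of $\partial\tilde f$ and the inequality $K\succeq E_0$ give
$$|\mathbb E(y-y')|^2\le\langle y-y',K(y-y')\rangle\le\nu\langle y-y',y'\rangle\le\nu\|y\|^2/4\le\varepsilon^2/4.$$
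By Remark 2 and (8), with $\delta=1$ and $\kappa=1+\varepsilon^{-2}$, we can estimate $\mathbb Ey'$ with error $\varepsilon/2$ using $\varepsilon^{-C}$ contacts.

The hard instances of Appendix C belong to the present class. The lower bound in Corollary 1(a), with $\kappa=1/\varepsilon$, is $c\varepsilon^{-2-c}$. ∎

**Proof of Theorem 4.** Normalize $L=1$. For fixed $x$, the objective is smooth and $(1-\Gamma_1)$-strongly convex in the variables $\sqrt{\gamma_t}(w_t-w_{t-1})$. With $g=\nabla f_\xi(\theta)$, its optimality conditions give
$$\theta=x-\sum_tE_tg/\gamma_t,\qquad\nabla\phi(x)=\mathbb Eg .$$
Since $\Gamma_1\le3/4$, the map $x\mapsto\theta$ is $4$-Lipschitz into $L^2$. Hence $\phi$ is $4$-smooth.

To estimate $\nabla\phi(x)$, translate $x$ to the origin. Put $A=\nabla f+I$, which is the gradient of a convex $2$-smooth function, and put $y=A(\theta)$. The calculation in Lemma 1 gives $\theta=-Ky$, now with
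$$\sigma_t=\frac{\Gamma_t}{1-\Gamma_t}\quad(1\le t\le D),\qquad\sigma_0=\sigma_1\le3 .$$
It also gives $\nabla\phi(x)=\mathbb Ey/(1-\Gamma_1)$. Remark 2 and (9) apply with $\nu=1/2$ and $\kappa\le7$. They give a gradient estimate with root mean-square error $\varepsilon G/2$ at cost $\varepsilon^{-2}e^{C\sqrt\ell}$.

A gradient step of size $1/4$ with error vector $\zeta$ satisfies
$$\phi(x^+)\le\phi(x)-\tfrac18|\nabla\phi(x)|^2+\tfrac18|\zeta|^2 .$$
Run $T=1+\lceil16\Delta/(\varepsilon G)^2\rceil$ steps and output a uniformly chosen query point. Then
$$\mathbb E|\nabla\phi(\hat x)|^2\le8\Delta/T+\varepsilon^2G^2/4\le\varepsilon^2G^2 .$$
∎
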